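\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tc}{\mathrm{tc}}
\newcommand{\df}{\mathrm{df}}
\newcommand{\tv}{\mathrm{tv}}
\DeclareMathOperator*{\avg}{avg}

\begin{document}
\title{The Equilibrium of a Uniform AND-OR Tree\\ under Constraints on Correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An adversary chooses a distribution on the $n$ leaves of a uniform AND-OR tree, and an algorithm that knows the distribution must find the value of the root without error. On a binary tree, the equilibrium number of probes has order $n^{\gamma}$, $\gamma=0.694\ldots$, among independent distributions (IDs), and order $n^{\beta}$, $\beta=0.753\ldots$, among all distributions. Suzuki and Niida identified the worst ID with a prescribed probability $r$ of the root. We determine the equilibrium between the two extremes. Among distributions with total correlation at most $m$, where $1\le m\le n$, it is $\Theta(m^{\beta-\gamma}n^{\gamma})$, uniformly in $r$. The analogous formula holds for every fixed branching factor, once $m$ exceeds a constant. Mixtures behave quite differently. On a binary tree with $0<r<1$ fixed, the equilibrium among mixtures of up to $\exp(n^{0.08})$ IDs equals the value found by Suzuki and Niida, up to a factor $1+o(1)$. Algorithms are not required to be depth-first.
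\end{abstract}

\section{Introduction}

The analysis of game tree search has two classical models. In the first, the leaves are independent. It goes back to the work on alpha-beta pruning by Knuth and Moore \cite{KM75}, Baudet \cite{Ba78} and Pearl \cite{Pe80}. Consider the uniform $b$-ary AND-OR tree of height $h$, with $n=b^h$ leaves. Let $\xi\in(0,1)$ solve $\xi^b+\xi=1$, and put
\[
\varphi=\frac{\xi}{1-\xi},\qquad \gamma=\log_b\varphi .
\]
Against the worst independent identical distribution (IID), depth-first search makes $\Theta(n^\gamma)$ probes on average. Tarsi \cite{Ta83} proved that no algorithm does better than depth-first search against a nondegenerate IID.

In the second model, the leaves are arbitrarily correlated. By Yao's principle \cite{Ya77}, the equilibrium is then the zero-error randomized complexity. Saks and Wigderson \cite{SW86} proved that it is $\Theta(n^\beta)$, where
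\[
\lambda=\frac{b-1+\sqrt{b^2+14b+1}}{4},\qquad \beta=\log_b\lambda .
\]
For $b=2$ we have $\gamma=0.6942\ldots$ and $\beta=0.7537\ldots$.

To compare the two models, Liu and Tanaka \cite{LT07} asserted that the worst independent distribution (ID) is an IID. Suzuki and Niida proved this in a stronger form. By the probability of the root we mean the probability that it has the value 0. Let $c_h(r)$ be the cost of depth-first search against the IID for which this probability is $r$.

\begin{theorem}[Suzuki and Niida \cite{SN15}, Sections 3 and 4]\label{thm:sn}
Let $b=2$ and $0<r<1$. Among IDs for which the probability of the root is $r$, the cost of the best depth-first algorithm is largest at the IID, where it equals $c_h(r)$. Moreover, the function $c_h$ is concave.
\end{theorem}

Peng et al.\ \cite{PP17} extended the first assertion to multi-branching trees, and Suzuki \cite{Su18} to algorithms that are not depth-first. The purpose of these results is to show that correlation makes a tree harder. Sanyal \cite{Sa24} proved a bounded-error form of this separation, and a nearly quadratic separation is now known for other Boolean functions \cite{HC26}. All these works compare the two extremes. We ask \emph{how much} correlation the adversary needs in order to force a given cost.

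The \emph{total correlation} $\tc(d)$ of a distribution $d$ is its relative entropy from the product of its marginals. It vanishes exactly on IDs, and it is always less than $n$. Our main result determines the equilibrium, up to constant factors, from bounded total correlation up to unrestricted correlation.

\medskip\noindent
\textbf{Main Theorem} (Theorem~\ref{thm:main})
\textit{Fix $b\ge2$. Let $\ln(1+\varphi)\le m\le n$ and $0\le r\le1$. On the uniform $b$-ary tree, the equilibrium among the distributions with $\tc(d)\le m$ and with probability of the root $r$ is}
\[
\Theta\bigl(m^{\beta-\gamma}\,n^{\gamma}\bigr).
\]
\textit{The implied constants depend only on $b$.}
\medskip

The other natural way to create correlation is to pick one of several IDs in secret. It turns out that even a very large supply of IDs does not change the leading term of the equilibrium.

\medskip\noindent
\textbf{Theorem}~\ref{thm:mix}
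\textit{Let $b=2$ and $0<r<1$. The equilibrium among the mixtures of $K$ IDs with probability of the root $r$ is}
\[
c_h(r)+O\bigl((\ln K)^{1/3}(nh)^{2/3}\bigr).
\]
\textit{For fixed $r$ and $K\le\exp(n^{0.08})$, this is $(1+o(1))\,c_h(r)$.}
\medskip

The upper bounds are the substance of both theorems. For the Main Theorem, the obstacle is that the adversary can spend the correlation unevenly, on the sub-trees most likely to be evaluated, and can hide which ones these are. Lemma~\ref{lem:hidden} removes this advantage by sampling the costs of sub-trees before choosing an order. For Theorem~\ref{thm:mix}, the key is Lemma~\ref{lem:perturb}: around any ID on a binary tree, random errors in the probabilities of the leaves are amplified by only $O((2/\varphi)^j)$ over $j$ levels.

The closest earlier work that we know of is in communication complexity. Jain and Zhang \cite{JZ09} introduced distributions of bounded mutual information there, and Bottesch, Gavinsky and Klauck \cite{BGK15} found the tight trade-off for set disjointness. Our lower bound combines known tools from \cite{SW86,OSSS05,BBGM22}.

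Section~\ref{sec:costs} bounds the cost of a single sub-tree in terms of relative entropy. Section~\ref{sec:main} proves the Main Theorem, and Section~\ref{sec:mix} proves Theorem~\ref{thm:mix}. Section~\ref{sec:compare} compares the two constraints, and Section~\ref{sec:remarks} records what remains open.

\section{Notation and Conventions}

Every tree is uniform: each internal node has $b$ children, and all leaves have the same depth. By De Morgan's laws, an AND-OR tree or an OR-AND tree becomes a NAND tree after complementing, if necessary, the root and the leaves. This preserves costs, IDs and total correlation, and at most exchanges $r$ with $1-r$. We therefore work with NAND trees. A node has the value 0 if and only if all its children have the value 1. Under an ID, $q_v$ is the probability that the node $v$ has the value \emph{one}. Thus $q_v=1-q_1\cdots q_b$, where the subscripts $1,\dots,b$ refer to the children of $v$.

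An \emph{algorithm} is a decision tree that finds the value of the root on every truth assignment. Its cost $C(A,d)$ is the expected number of leaves probed under $d$. The \emph{equilibrium} among a class of distributions is
\[
\max_d\ \min_A\ C(A,d),
\]
where $d$ ranges over the class and $A$ over all algorithms. A randomized algorithm is a probability distribution on algorithms. Against a fixed $d$, its coins can be fixed without increasing the cost, so we use coins freely.

An \emph{ordered} algorithm fixes an order of the children at each node. It evaluates a node by evaluating the children recursively in that order until one has the value 0. Against an ID, some ordered algorithm is optimal among depth-first algorithms, because the answers in one sub-tree say nothing about another.

The constants $M_0,M_1,\dots$ and those in $O$, $\Omega$, $\Theta$ depend only on $b$. We write $\avg$ for the arithmetic mean. Put
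\[
\kappa=b/\lambda,\qquad \kappa_0=\kappa,\qquad \kappa_1=1,\qquad g=\lambda/\varphi=b^{\beta-\gamma}.
\]
The definitions of $\lambda$ and $\xi$ give
\begin{equation}\label{eq:identities}
\lambda=\kappa+\frac{b-1}{2},\qquad
\varphi=\sum_{i=0}^{b-1}\xi^i=\xi^{1-b},\qquad
\xi^b=1-\xi=\frac1{1+\varphi}.
\end{equation}
We need the following inequalities:
\begin{equation}\label{eq:constants}
b^{2/3}<\varphi<\lambda<b,\qquad \lambda\ge b^{3/4}.
\end{equation}
The AM--GM inequality gives $\varphi>b\,\xi^{(b-1)/2}=b/\sqrt\varphi$. The number $\lambda$ is the positive root of $x^2-(b-1)x/2-b$. This polynomial is positive at $x=b$. At $x=y^3$ with $y=b^{1/4}$, it equals $-y^3(y^2-1)(y-1)^2/2<0$. Finally, evaluate one gate from left to right on independent inputs with $q_i=\xi$, paying $\kappa_z$ for each answer $z$. The mean payment is $\varphi(\xi+\kappa(1-\xi))$. If the gate has the value 0, the payment is $b=\lambda\kappa$. Given the value 1, which has probability $\xi$, the mean payment is less than $\kappa+(b-1)/2=\lambda$, since the first 0 is more likely to come early than late. Hence $\varphi<\lambda$.

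\emph{Snir's algorithm} \cite{Sn85} uses an independent uniformly random order at each node. By induction and \eqref{eq:identities}, it makes at most $\kappa_z\lambda^j$ probes on average, on every assignment to a tree of height $j$ whose root has the value $z$.

Relative entropy is $\KL(d\|\mu)=\sum_x d(x)\ln(d(x)/\mu(x))$. We use three standard facts.
\begin{enumerate}
\item[(E1)] $\E_d\,Y\le\KL(d\|\mu)+\ln\E_\mu e^Y$ for every real function $Y$.
\item[(E2)] $\KL(d(\cdot\mid S)\|\mu)\le(\KL(d\|\mu)+1)/d(S)$ whenever $d(S)>0$.
\item[(E3)] If $\mu$ is an ID, then $\tc(d)\le\KL(d\|\mu)$. Also $\sum_u\KL(d_u\|\mu_u)\le\KL(d\|\mu)$, where $d_u$ and $\mu_u$ are the marginals on disjoint sets of leaves indexed by $u$.
\end{enumerate}
For (E2), note that the weighted mean of the relative entropies of $d(\cdot\mid S)$ and $d(\cdot\mid S^c)$ exceeds $\KL(d\|\mu)$ by the entropy of the indicator of $S$.

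\section{Relationships between Costs and Entropy}\label{sec:costs}

We start with IDs. The order of magnitude in the next lemma is known from the works cited in the Introduction. We give a direct proof.

\begin{lemma}\label{lem:id}
For every ID on a tree of height $j$, some ordered algorithm has cost at most $M_0\varphi^j$.
\end{lemma}

\begin{proof}
The function $G(t)=\sum_{i=0}^{b-1}t^{i/b}$ is increasing and concave, and $G(t_0)=\varphi$ at $t_0=1/(1+\varphi)$. Put $a=G'(t_0)/(1+\varphi)$ and $\psi(q)=1+a(1-q)$. The tangent at $t_0$ gives
\[
G(t)+a(1-t)\le\varphi(1+at)=\varphi\,\psi(1-t).
\]
At each node, order the children so that $q_1\le\dots\le q_b$. We claim that a node $v$ of height $j$ costs at most $\varphi^j\psi(q_v)$. This is clear for a leaf. Let $Q_i=q_1\cdots q_i$ and $Q_0=1$. The order ensures $Q_i\le Q_b^{i/b}$, and hence
\[
\sum_{i=1}^bQ_{i-1}\psi(q_i)=\sum_{i=0}^{b-1}Q_i+a(1-Q_b)\le G(Q_b)+a(1-Q_b)\le\varphi\,\psi(q_v).
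\]
This is the induction step. Take $M_0=1+a$.
\end{proof}

\begin{lemma}\label{lem:crude}
Let $\mu$ be an ID on a tree of height $j$, let $t\ge0$ be an integer, and let $\KL(d\|\mu)\le\lambda^t$. Then some algorithm $A$ has $C(A,d)\le M_1\varphi^jg^t$.
\end{lemma}

\begin{proof}
If $t\ge j$, Snir's algorithm suffices. Otherwise, run Snir's algorithm on the top $t$ levels. Whenever it calls for the value of a node $u$ of depth $t$, find that value in rounds. In each round, take the ID obtained from $\mu$ by fixing the leaves already probed to their observed values. Run the algorithm of Lemma~\ref{lem:id} for this ID on the sub-tree of $u$, and interrupt it after $\lceil2M_0\varphi^{j-t}\rceil$ new probes. Let $R_u$ be the number of rounds.

Fix the coins of Snir's algorithm. Under $\mu$, each round succeeds with conditional probability at least $1/2$. So, given everything before the call for $u$, the mean of $(3/2)^{R_u}$ is at most $\sum_{i\ge1}(3/4)^i=3$. Consequently
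\[
Y=\sum_{u\text{ called}}\bigl(R_u\ln\tfrac32-\ln3\bigr)
\]
satisfies $\E_\mu e^Y\le1$, and (E1) gives $\E_d\,Y\le\lambda^t$.

Now average over the coins. On every assignment, the mean number of calls is at most $\kappa\lambda^t$. Hence the mean number of rounds under $d$ is $O(\lambda^t)$, and the cost is $O(\lambda^t\varphi^{j-t})$.
\end{proof}

Applied to the whole tree, this lemma gives the exponent $(\beta-\gamma)/\beta$ of $m$, which is too large. We shall apply it only to sub-trees, in the following form.

\begin{lemma}\label{lem:grade}
Let $\mu$ be an ID on a tree of height $j$, and let $\KL(d\|\mu)$ be finite. There is an algorithm that reports, with the value of the root, an integer $\ell\ge0$ called the \emph{grade}, such that it makes at most $M_2\varphi^jg^\ell$ probes on every assignment, and
\[
\E_d\,b^{2\ell/3}\le M_3\bigl(1+\KL(d\|\mu)\bigr).
\]
\end{lemma}

\begin{proof}
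Put $a=1+\KL(d\|\mu)$. We define phases $t=0,1,\dots$, and $\ell$ is the phase in which the value is found. Let $S_t$ be the set of assignments that reach phase $t$. We maintain the bound
\[
d(S_t)\le a\lambda^{1-t},
\]
which is true for $t=0$.

If $\varphi^jg^t\ge b^j$, phase $t$ probes all the leaves and is the last one. Otherwise there are two cases. If $d(S_t)<a\lambda^{-t}$, phase $t$ does nothing. If $d(S_t)\ge a\lambda^{-t}$, then $\KL(d(\cdot\mid S_t)\|\mu)\le\lambda^t$ by (E2). In this case, phase $t$ runs the algorithm of Lemma~\ref{lem:crude} for $d(\cdot\mid S_t)$, for at most $\lambda M_1\varphi^jg^t$ probes. Markov's inequality gives $d(S_{t+1})\le d(S_t)/\lambda$. The bound is preserved in all cases.

Since $g>1$, phases $0,\dots,\ell$ make $O(\varphi^jg^\ell)$ probes in total. Since $b^{2/3}<\lambda$, we have $\E_d\,b^{2\ell/3}\le\sum_tb^{2t/3}a\lambda^{1-t}=O(a)$.
\end{proof}

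\section{Main Theorem}\label{sec:main}

\subsection{Trees with Hidden Prices}

We first consider one gate whose children have known prices. For a vector $a=(a_1,\dots,a_b)$, write $\|a\|=(\avg_ia_i^2)^{1/2}$. For $b=2$, the game in the next proof is the one behind the recursion of Saks and Wigderson \cite{SW86}.

\begin{lemma}\label{lem:order}
Let $a_1,\dots,a_b>0$. There is a random order of the children with the following property. For any values $z_1,\dots,z_b$ of the children, if they are evaluated in this order until a $0$ appears, then
\[
\E\sum_{i\text{ evaluated}}\kappa_{z_i}a_i\le\lambda\kappa_z\|a\|,
\]
where $z$ is the value of the gate.
\end{lemma}

\begin{proof}
If $z=0$, the sum is $\sum_ia_i\le b\|a\|=\lambda\kappa\|a\|$ for every order. If $z=1$, let $i$ maximize $a_i$ among the children of value 0. The sum is then at most
\[
P_i=\kappa a_i+\sum_{i'\text{ before }i}a_{i'} .
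\]
So we need a random order with $\E P_i\le\lambda\|a\|$ for all $i$. By the minimax theorem, it suffices to find, for each probability vector $\pi$, an order with $\sum_i\pi_iP_i\le\lambda\|a\|$.

Order the children by decreasing $s_i=\pi_i/a_i$. For $t\ge0$, let $\sigma(t)$ and $N(t)^2$ be the sums of $a_i$ and of $a_i^2$, respectively, over $\{i:s_i>t\}$. Then $\int_0^\infty\sigma(t)\,dt=1$, and
\begin{align*}
\sum_i\pi_iP_i&=\kappa\sum_is_ia_i^2+\sum_{i<i'}\min(s_i,s_{i'})\,a_ia_{i'}\\
&=\int_0^\infty\Bigl((\kappa-\tfrac12)N(t)^2+\tfrac12\sigma(t)^2\Bigr)dt .
\end{align*}
We have $N\le\sigma\le\sqrt b\,N$ and $N/\sqrt b\le\|a\|$. It is therefore enough to prove that, for $N>0$,
\[
(\kappa-\tfrac12)\frac{N^2}{\sigma}+\frac\sigma2\le\frac{\lambda N}{\sqrt b}.
\]
The left side is convex in $\sigma$. At $\sigma=\sqrt b\,N$, equality holds by \eqref{eq:identities}. At $\sigma=N$, the inequality reads $b^{3/2}\le\lambda^2$, which is part of \eqref{eq:constants}.
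\end{proof}

In the next lemma, the prices are unknown and may be related to the values in any way.

\begin{lemma}\label{lem:hidden}
Suppose that each leaf $u$ of a tree of height $k$ has a hidden value and a hidden integer grade $\ell_u\ge0$. The first probe of $u$ reveals both and has the price $g^{\ell_u}$. Later probes of $u$ are free. There is a randomized procedure that always finds the value of the root and, for all values and grades, pays on average at most
\[
M_4\,\lambda^k\Bigl(\avg_u b^{2\ell_u/3}\Bigr)^{1/2}.
\]
\end{lemma}

\begin{proof}
Fix the values and the grades, and let $z_v$ be the value of a node $v$. Put $\omega=b^{2/3}/\varphi<1$. For every $\ell\ge0$,
\begin{equation}\label{eq:price}
g^\ell=b^{\ell/3}(\omega\lambda/b)^\ell\le b^{\ell/3}.
\end{equation}
For a node $v$ of height $j$, define
\[
a_v=\Bigl(\avg_{u\text{ under }v}b^{2\min(\ell_u,j)/3}\Bigr)^{1/2}.
\]
Then $a_v\ge1$, and the corresponding numbers $a_1,\dots,a_b$ of its children satisfy $\|(a_1,\dots,a_b)\|\le a_v$.

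We define a procedure $\mathrm{Eval}(v)$. At a leaf, it probes the leaf. At a node of height $j\ge1$, it does the following.
\begin{enumerate}
\item Under each child $i$, probe $N_j=\lceil b^{0.7j}\rceil$ leaves chosen uniformly and independently. Let $\hat a_i^2$ be the mean of $b^{2\min(\ell_u,j-1)/3}$ over this sample.
\item Draw an order by Lemma~\ref{lem:order} for $\hat a=(\hat a_1,\dots,\hat a_b)$. Call $\mathrm{Eval}$ on the children in this order until a 0 appears.
\end{enumerate}
Every call uses fresh coins and ignores the samples of other calls.

A term of the sample has mean $a_i^2$ and is at most $b^{2j/3}$. Its variance is thus at most $b^{2j/3}a_i^2$. Hence
\begin{equation}\label{eq:estimate}
\E|\hat a_i-a_i|\le\frac{\E|\hat a_i^2-a_i^2|}{a_i}\le\frac{b^{j/3}}{\sqrt{N_j}}\le b^{-j/60}.
\end{equation}

For $v$ of height $j$, let $P_v$ be the expected total price of the distinct leaves \emph{of grade at most $j$} that $\mathrm{Eval}(v)$ probes. We prove
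\begin{equation}\label{eq:induction}
P_v\le B_j\,\kappa_{z_v}\lambda^ja_v
\end{equation}
for a bounded sequence $B_j$ that depends only on $b$. We can take $B_0=1$. For $j\ge1$, there are three contributions to $P_v$.

\emph{Leaves of grade exactly $j$.} We pay for all such leaves under $v$, whether probed or not. There are $b^j$ leaves under $v$. By \eqref{eq:price}, the total is at most
\[
b^j(\omega\lambda/b)^j\avg_{u\text{ under }v}b^{\min(\ell_u,j)/3}\le\omega^j\lambda^ja_v .
\]

\emph{Leaves of grade less than $j$ probed in step 1.} By \eqref{eq:price} and $\lambda\ge b^{3/4}$, their expected price is at most
\[
N_j\sum_ia_i\le bN_ja_v\le2b^{1-j/20}\lambda^ja_v .
\]

\emph{Leaves of grade less than $j$ probed in step 2.} Whether a child is called is independent of the coins inside that call. By the induction hypothesis, the expected price is at most $B_{j-1}\lambda^{j-1}\,\E\sum_{i\text{ called}}\kappa_{z_i}a_i$. Apply Lemma~\ref{lem:order} conditionally on $\hat a$. Then use $\|\hat a\|\le a_v+\sum_i|\hat a_i-a_i|$, the bound \eqref{eq:estimate} and $a_v\ge1$. This gives
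\begin{align*}
\E\sum_{i\text{ called}}\kappa_{z_i}a_i
&\le\lambda\kappa_{z_v}\E\|\hat a\|+\kappa\sum_i\E|\hat a_i-a_i|\\
&\le\lambda\kappa_{z_v}a_v\bigl(1+O(b^{-j/60})\bigr).
\end{align*}

Thus \eqref{eq:induction} holds with
\[
B_j=B_{j-1}\bigl(1+O(b^{-j/60})\bigr)+\omega^j+2b^{1-j/20},
\]
and this sequence is bounded.

At the root, it remains to pay for the leaves of grade greater than $k$. By \eqref{eq:price}, all of them together cost at most $(\lambda/b)^k\sum_ub^{\ell_u/3}=\lambda^k\avg_ub^{\ell_u/3}$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{proposition}\label{prop:upper}
Every distribution $d$ on a tree with $n$ leaves satisfies
\[
\min_AC(A,d)=O\bigl((1+\tc(d))^{\beta-\gamma}n^\gamma\bigr).
\]
\end{proposition}

\begin{proof}
Let $m=\tc(d)$, and let $\mu$ be the product of the marginals of $d$. Let $k\le h$ be the largest integer with $b^k\le1+m$. Since $m\le n$, we have $m/b^k\le b$.

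For each node $u$ of depth $k$, take the algorithm of Lemma~\ref{lem:grade} for the marginals $d_u$ and $\mu_u$ on its sub-tree. A truth assignment then determines a value and a grade $\ell_u$ for every $u$. By (E3),
\[
\E_d\avg_ub^{2\ell_u/3}\le M_3(1+m/b^k)=O(1).
\]
Run the procedure of Lemma~\ref{lem:hidden} on the top $k$ levels. To probe $u$ for the first time, run its algorithm, which makes at most $M_2\varphi^{h-k}g^{\ell_u}$ probes. Lemma~\ref{lem:hidden} applies to each truth assignment separately. By Jensen's inequality, the cost under $d$ is $O(\varphi^{h-k}\lambda^k)$. Finally, $\varphi^{h-k}\lambda^k=(b^k)^{\beta-\gamma}n^\gamma$.
\end{proof}

\subsection{Replacement of Leaves by Sub-trees}

For the lower bound, we put the distribution of Saks and Wigderson on the top levels and conditioned IIDs below them.

Define a distribution $\zeta_i$ from the root down. The root has the value $i$. All children of a node of value 0 have the value 1. A node of value 1 has exactly one child of value 0, chosen uniformly and independently. The next lemma is due to Saks and Wigderson \cite{SW86}. We recall the proof, since we need it for each $i$ separately.

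\begin{lemma}\label{lem:sw}
On a tree of height $k$, every randomized algorithm has cost at least $\lambda^k/\kappa$ against each of $\zeta_0$ and $\zeta_1$.
\end{lemma}

\begin{proof}
Charge $\kappa_z$ for a probe with answer $z$. It suffices to show that the mean charge is at least $\lambda^k$, which is clear for $k=0$.

Given $A$ for height $k$, define $A'$ for height $k-1$ as follows. Attach $b$ children to each leaf $w$, and mark one of them at random. Give the marked child the value $1-z_w$ and the other children the value 1. Simulate $A$, and probe $w$ when $A$ probes its marked child. This construction turns $\zeta_i$ of height $k-1$ into $\zeta_i$ of height $k$.

Fix everything except the mark under $w$. Let $L$ be the number of children of $w$ that $A$ would probe if all of them had the value 1. Then $A'$ probes $w$ with probability $L/b$. If $z_w=0$, then $A$ is charged $L=\lambda\kappa L/b$ under $w$. If $z_w=1$, its mean charge there is at least
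\[
\frac1b\Bigl(\sum_{t=1}^L(t-1+\kappa)+(b-L)L\Bigr)=\frac Lb\Bigl(\kappa+b-\frac{L+1}2\Bigr)\ge\frac{\lambda L}{b}.
\]
So $A$ is charged at least $\lambda$ times as much as $A'$ on average.
\end{proof}

On a tree of height $j$, let $\mu^*$ be the IID in which every leaf has the value 1 with probability $\xi$. Then $q_v=\xi$ at every node. Let $\mu_i^*$ be $\mu^*$ conditioned on the root having the value $i$. For a partial assignment $\tau$, write $\mu_i^*(\tau)$ for the probability of agreeing with $\tau$, and put
\[
w(\tau)=\min\{\mu^*_0(\tau),\mu^*_1(\tau)\}.
\]
Let $B$ be any decision tree, which need not find the value of the root. We identify its nodes with partial assignments, and put $\tv(B)=1-\sum_\tau w(\tau)$, summed over its terminal nodes. This is the total variation distance between the outcomes of $B$ under $\mu_0^*$ and under $\mu_1^*$.

We use the two-function inequality of O'Donnell, Saks, Schramm and Servedio \cite[Theorem 3.2]{OSSS05}. For $\{0,1\}$-valued functions $f$ and $f'$, where $f'$ is computed by $B$, it states that under $\mu^*$
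\begin{equation}\label{eq:osss}
|\mathrm{Cov}(f,f')|\le\xi(1-\xi)\sum_u\Pr[B\text{ probes }u]\,\Pr[\text{flipping }u\text{ changes }f].
\end{equation}

\begin{lemma}\label{lem:tv}
For every decision tree $B$ and each $i\in\{0,1\}$, we have $\tv(B)\le4\varphi^{-j}C(B,\mu_i^*)$.
\end{lemma}

\begin{proof}
Let $f$ be the value of the root. Flipping a given leaf changes $f$ with probability $\xi^{(b-1)j}=\varphi^{-j}$. Let $f'$ be 1 exactly at the terminal nodes with $\mu_1^*(\tau)>\mu_0^*(\tau)$. Then $\mathrm{Cov}(f,f')=\xi(1-\xi)\,\tv(B)$. So \eqref{eq:osss} gives, for every $B$,
\begin{equation}\label{eq:tv}
\tv(B)\le\varphi^{-j}C(B,\mu^*).
\end{equation}

Obtain $B'$ by stopping $B$ as soon as $\mu^*_{1-i}(\tau)>2\mu^*_i(\tau)$. At every internal node of $B'$ we have $\mu^*(\tau)\le2\mu_i^*(\tau)$. Hence $C(B',\mu^*)\le2C(B,\mu_i^*)$.

Also, $\tv(B)$ is the sum of the positive parts of $\mu^*_{1-i}-\mu^*_i$ over the terminal nodes. Those under a stopping node $\tau$ contribute at most $\mu^*_{1-i}(\tau)\le2(\mu^*_{1-i}(\tau)-\mu^*_i(\tau))$. Hence $\tv(B)\le2\,\tv(B')$. Now apply \eqref{eq:tv} to $B'$.
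\end{proof}

Let $z=(z_u)$ assign values to the nodes of depth $k$ in a tree of height $h$. Let $d^z$ be the distribution in which the sub-trees of these nodes are independent, and the sub-tree of $u$ has the law $\mu^*_{z_u}$. The next proof uses the idea of the online simulator of Ben-David, Blais, G\"o\"os and Maystre \cite{BBGM22}.

\begin{lemma}\label{lem:simulate}
For every algorithm $A$ of height $h$, there is a randomized algorithm $A'$ of height $k$ that makes on average at most $4\varphi^{k-h}C(A,d^z)$ probes on each input $z$.
\end{lemma}

\begin{proof}
The algorithm $A'$ runs $A$ and invents the answers. Suppose that $A$ asks for a new leaf under $u$. Let $\tau$ consist of the earlier answers under $u$, and let $\tau^0,\tau^1$ be its two extensions. Note that $w(\tau^0)+w(\tau^1)\le w(\tau)$.
\begin{enumerate}
\item If $z_u$ has not been probed, give the answer $a\in\{0,1\}$ with probability $w(\tau^a)/w(\tau)$. With the remaining probability, probe $z_u$ and use rule 2.
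\item If $z_u$ has been probed, give the answer $a$ with probability proportional to $\mu^*_{z_u}(\tau^a)-w(\tau^a)$.
\end{enumerate}
Consider a node of $A$ with partial assignments $(\tau_u)$. The probability of reaching it, having probed exactly the set $U$, is
\[
\prod_{u\notin U}w(\tau_u)\prod_{u\in U}\bigl(\mu^*_{z_u}(\tau_u)-w(\tau_u)\bigr).
\]
This follows by induction along $A$, because the weight that enters rule 2 is
\[
\bigl(\mu^*_{z_u}(\tau)-w(\tau)\bigr)+\bigl(w(\tau)-w(\tau^0)-w(\tau^1)\bigr)
=\sum_a\bigl(\mu^*_{z_u}(\tau^a)-w(\tau^a)\bigr).
\]
The same identity shows that rule 2 is well defined whenever it is reached.

Summing over $U$ shows that the answers have the same law as under $d^z$. So $A'$ is always correct. Moreover, it probes $z_u$ with probability
\[
1-\E_{d^z}\bigl[w(\tau_u)/\mu^*_{z_u}(\tau_u)\bigr],
\]
where $\tau_u$ is now the final partial assignment. Condition on the leaves outside the sub-tree of $u$. Then $A$ acts on that sub-tree as a decision tree $B$, and the last expression becomes $\tv(B)$. Apply Lemma~\ref{lem:tv} with $j=h-k$, average over the conditioning, and sum over $u$.
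\end{proof}

\begin{theorem}[\textbf{Main Theorem}]\label{thm:main}
Fix $b\ge2$, and consider a uniform $b$-ary AND-OR tree with $n$ leaves. Let $\ln(1+\varphi)\le m\le n$ and $0\le r\le1$. Then
\[
\max_{d:\ \tc(d)\le m,\ r}\ \min_AC(A,d)=\Theta\bigl(m^{\beta-\gamma}n^\gamma\bigr).
\]
Here $d$ ranges over the distributions with $\tc(d)\le m$ for which the probability of the root is $r$. The implied constants depend only on $b$.
\end{theorem}

\begin{proof}
Proposition~\ref{prop:upper} gives the upper bound. For the lower bound, let $k\le h$ be the largest integer with $b^k\ln(1+\varphi)\le m$. Then $k\ge0$ and $b^k=\Omega(m)$. Draw $z$ from $r\zeta_0+(1-r)\zeta_1$ on the top $k$ levels, and then draw the leaves from $d^z$. Call the resulting distribution $d$. The probability of the root is $r$.

Let $\mu^*$ now denote the IID with parameter $\xi$ on the whole tree. Each of the $b^k$ sub-trees is conditioned on an event of probability at least $1-\xi=1/(1+\varphi)$. Hence $d(x)\le(1+\varphi)^{b^k}\mu^*(x)$ for every $x$. By (E3), $\tc(d)\le\KL(d\|\mu^*)\le m$.

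By Lemmas~\ref{lem:sw} and~\ref{lem:simulate}, every algorithm $A$ satisfies
\[
C(A,d)\ge\frac{\varphi^{h-k}\lambda^k}{4\kappa}=\frac{(b^k)^{\beta-\gamma}n^\gamma}{4\kappa}=\Omega(m^{\beta-\gamma}n^\gamma).\qedhere
\]
\end{proof}

For $b=2$ we have $\ln(1+\varphi)<1$, so the theorem covers all $1\le m\le n$.

\section{Extension of the Original Theorem to Mixtures}\label{sec:mix}

In this section $b=2$. Thus $\xi=(\sqrt5-1)/2$, $\xi^2=1-\xi$ and $\varphi=1/\xi$. Put
\[
\rho=2\xi=2/\varphi=1.236\ldots
\]

\subsection{Perturbation of an ID}

Given an ID, let $L_u=\sqrt{q_u(1-q_u)}$ at a leaf, and let $L_v=q_2L_1+q_1L_2$ at an internal node. This quantity measures the first-order response of $q_v$ to changes at the leaves.

\begin{lemma}\label{lem:linear}
For every ID and every node $v$ of height $j$, we have $L_v\le\rho^j$.
\end{lemma}

\begin{proof}
Let $W(q)=(2-q)(1+2q)/(1+q)$. Since $1\le W\le4$ on $[0,1]$, it suffices to prove
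\[
L_v^2\le\rho^{2j}\,W(q_v)\,q_v(1-q_v),
\]
and this holds at the leaves. For the induction step, put $Q=q_1q_2$ and $S=q_1+q_2$. The induction hypothesis gives
\[
L_v\le\rho^{j-1}\sqrt Q\Bigl(\sqrt{W(q_1)(1-q_1)q_2}+\sqrt{W(q_2)(1-q_2)q_1}\Bigr).
\]
We have $(1-q_1)(1+q_2)+(1-q_2)(1+q_1)=2(1-Q)$. By the Cauchy--Schwarz inequality,
\begin{align*}
L_v^2&\le\rho^{2j-2}\,2Q(1-Q)\Bigl(\frac{q_2W(q_1)}{1+q_2}+\frac{q_1W(q_2)}{1+q_1}\Bigr)\\
&=\rho^{2j-2}\,4Q(1-Q)\,\frac{(1-Q)S+3Q}{1+S+Q}.
\end{align*}
As $q_v=1-Q$ and $\rho^2=4\xi^2$, it remains to show
\begin{equation}\label{eq:SQ}
\frac{(1-Q)S+3Q}{1+S+Q}\le\xi^2\,\frac{(1+Q)(3-2Q)}{2-Q}.
\end{equation}
For fixed $Q$, the left side is monotone in $S$, and $2\sqrt Q\le S\le1+Q$. So we check the two endpoints.

\textbf{Case 1:} $S=1+Q$. Since $\xi^2>19/50$, inequality \eqref{eq:SQ} follows from
\[
19(1+Q)^2(3-2Q)-25(1+3Q-Q^2)(2-Q)=7(1-Q)(1-3Q)^2+Q^2\ge0 .
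\]

\textbf{Case 2:} $S=2y$ and $Q=y^2$, where $0\le y\le1$. Expanding with $\xi^2=1-\xi$ and $\xi^{-2}=2+\xi$, we obtain
\[
(1+y)^2(1+y^2)(3-2y^2)-\xi^{-2}y(2+3y-2y^2)(2-y^2)=(y-\xi)^2R(y),
\]
where
\[
R(y)=\bigl[(6+3\xi)-(5+3\xi)y^2\bigr]+\bigl[(10+6\xi)y-(8+6\xi)y^3-2y^4\bigr].
\]
Both brackets are nonnegative on $[0,1]$, which proves \eqref{eq:SQ}.
\end{proof}

The rate $\rho$ is attained by the IID with parameter $\xi$. We now show that it also bounds the nonlinear response. This includes perturbations that are rare but large.

\begin{lemma}\label{lem:perturb}
Let $\mu$ be a fixed ID, with probabilities $q_v$. Let $\nu$ be a random ID, with probabilities $q'_v$; the numbers $q'_u$ at different leaves may be dependent. Suppose that at every leaf $u$,
\[
\E\,\eta_u^2\le\varepsilon^2,\qquad\text{where }\
\eta_u^2=\bigl(\sqrt{q'_u}-\sqrt{q_u}\bigr)^2+\bigl(\sqrt{1-q'_u}-\sqrt{1-q_u}\bigr)^2 .
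\]
Then every node $v$ of height $j$ satisfies $\E|q'_v-q_v|=O(\varepsilon\rho^j)$.
\end{lemma}

\begin{proof}
Form two random IDs with leaf probabilities $\max(q_u,q'_u)$ and $\min(q_u,q'_u)$. Both satisfy the hypothesis. The probability at a node is increasing in all leaf probabilities or decreasing in all of them, so $q'_v$ lies between its values under these two IDs. It therefore suffices to treat each of the two separately. Then the levels of the tree alternate between \emph{rising} levels, on which always $q'_v\ge q_v$, and \emph{falling} levels, on which always $q'_v\le q_v$.

Put $\delta_v=|q'_v-q_v|$. At a leaf,
\[
\delta_u\le2\sqrt{\min(q_u,1-q_u)}\,\eta_u+\eta_u^2\le3L_u\eta_u+\eta_u^2 .
\]
Define a linear part by $s_u=3L_u\eta_u$ at the leaves and $s_v=q_2s_1+q_1s_2$ at internal nodes. By Minkowski's inequality and Lemma~\ref{lem:linear},
\begin{equation}\label{eq:linearpart}
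(\E s_v^2)^{1/2}\le3\varepsilon L_v\le3\varepsilon\rho^j .
\end{equation}
Let $e_v=\max(\delta_v-s_v,0)\in[0,1]$ be the remainder. We measure it with the weights
\[
\chi_v=\begin{cases}11-10q_v&\text{on a rising level,}\\ 2+10q_v&\text{on a falling level.}\end{cases}
\]
They lie in $[1,12]$. Let $\alpha_j$ be the maximum of $\E e_v/\chi_v$ over the nodes of height $j$. Then $\alpha_0\le\varepsilon^2$. Consider a node $v$ of height $j+1$, and put $Q=q_1q_2$.

\textbf{Case 1:} The children are falling. Then $\delta_v\le q_2\delta_1+q_1\delta_2$, so $e_v\le q_2e_1+q_1e_2$. Also
\[
q_2\chi_1+q_1\chi_2=2(q_1+q_2)+20Q\le2+22Q\le2.2(1+10Q)=2.2\,\chi_v .
\]
Hence $\alpha_{j+1}\le2.2\,\alpha_j$.

\textbf{Case 2:} The children are rising. Then $\delta_v=(q_2+\delta_2)\delta_1+q_1\delta_2$ and $q_2+\delta_2\le1$. Therefore
\[
e_v\le e_1+q_1e_2+s_1\delta_2 .
\]
Put $t=1/110$. From $s_1\le t+s_1^2/(4t)$ and $e_2\le1$, we get
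\[
s_1\delta_2\le s_1s_2+s_1e_2\le te_2+s_1s_2+s_1^2/(4t).
\]
By \eqref{eq:linearpart}, the last two terms have mean $O(\varepsilon^2\rho^{2j})$. Also $\chi_v=12-10Q\ge2$, so
\[
\chi_1+(q_1+t)\chi_2\le11+q_1-10Q+11t\le\chi_v+0.1\le1.05\,\chi_v .
\]
Hence $\alpha_{j+1}\le1.05\,\alpha_j+O(\varepsilon^2\rho^{2j})$.

The two cases alternate, so $\alpha_{j+2}\le2.31\,\alpha_j+O(\varepsilon^2\rho^{2j})$. Since $2.31<\rho^4=2.334\ldots$, it follows that $\alpha_j=O(\varepsilon^2\rho^{2j})$. Thus $\E\delta_v=O(\varepsilon\rho^j+\varepsilon^2\rho^{2j})$ at height $j$. This proves the lemma if $\varepsilon\rho^j\le1$. Otherwise the lemma follows from $\delta_v\le1$.
\end{proof}

\subsection{The Equilibrium among Mixtures}

A \emph{mixture of $K$ IDs} draws a hidden index $\theta\in\{1,\dots,K\}$ and then draws the leaves from an ID $\nu_\theta$. The algorithm knows the mixture but not $\theta$. The constraint on the root applies to the mixture, not to its components.

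The first stage of the algorithm below removes dependence by conditioning on a few variables. This is a known device; see Montanari \cite{Mo08} and Raghavendra and Tan \cite{RT12}.

\begin{theorem}\label{thm:mix}
Consider a uniform binary AND-OR tree of height $h\ge1$, with $n=2^h$ leaves. Let $0<r<1$ and $K\ge1$. Let $d$ range over the mixtures of $K$ IDs for which the probability of the root is $r$. Then, for an absolute constant $M_5$,
\[
c_h(r)\le\max_d\min_AC(A,d)\le c_h(r)+M_5(\ln K)^{1/3}(nh)^{2/3}.
\]
If $r$ is fixed and $\ln K=o(n^{3\gamma-2}/h^2)$, where $3\gamma-2=0.0827\ldots$, then the equilibrium is $(1+o(1))\,c_h(r)$.
\end{theorem}

\begin{proof}
The IID with probability of the root $r$ belongs to the class. By Tarsi's theorem \cite{Ta83}, every algorithm costs at least $c_h(r)$ against it. This is the lower bound.

For an ID $\nu$, let $r(\nu)$ be the probability of the root. Let $A_\nu$ be an ordered algorithm that is optimal among ordered algorithms on every sub-tree; it is built from the leaves up. Put $\df(\nu)=C(A_\nu,\nu)$. Theorem~\ref{thm:sn} gives
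\begin{equation}\label{eq:df}
\df(\nu)\le c_h(r(\nu)).
\end{equation}
By continuity, this also holds when $r(\nu)\in\{0,1\}$, and $c_h$ is concave on $[0,1]$. This settles the case $K=1$, so let $K\ge2$.

We first compare two IDs $\mu$ and $\nu$, with probabilities $q_v$ and $q'_v$. Put
\[
\Delta=M_0\sum_{v\ne\text{root}}\varphi^{\mathrm{height}(v)}\,|q'_v-q_v| .
\]
Let $C_v$ and $C'_v$ be the costs of $A_\mu$ on the sub-tree of $v$, under $\mu$ and under $\nu$. If $A_\mu$ evaluates child 1 first, then
\[
C'_v-C_v=(C'_1-C_1)+q'_1(C'_2-C_2)+(q'_1-q_1)C_2 .
\]
Lemma~\ref{lem:id} bounds $C_2$, and induction gives $|C(A_\mu,\nu)-\df(\mu)|\le\Delta$. Exchanging $\mu$ and $\nu$ gives $\df(\mu)\le C(A_\nu,\mu)\le\df(\nu)+\Delta$. With \eqref{eq:df}, we obtain
\begin{equation}\label{eq:compare}
C(A_\mu,\nu)\le c_h(r(\nu))+2\Delta .
\end{equation}

Now fix a mixture $d$ and a number $\varepsilon>0$. The algorithm has two stages. If it sees answers that have probability zero under $d$, it probes all the leaves.

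\emph{Stage 1.} While some leaf has mutual information greater than $\varepsilon^2$ with $\theta$, conditionally on the answers obtained so far, probe such a leaf. By the chain rule, the expected sum of these conditional informations is the mutual information between $\theta$ and all the answers. This is at most $\ln K$. So Stage 1 costs at most $\varepsilon^{-2}\ln K$.

\emph{Stage 2.} Let $\tau$ be the partial assignment found in Stage 1. Let $\mu$ be the product of the marginals of $d(\cdot\mid\tau)$. Run $A_\mu$. For an upper bound, we count its probes even at leaves that are already known.

Given $\tau$ and $\theta$, the leaves have the law $\nu=\nu_\theta(\cdot\mid\tau)$, which is an ID. Given $\tau$ alone, $\nu$ is a random ID with $\E q'_u=q_u$ at every leaf. The conditional mutual information between $\theta$ and the leaf $u$ is the mean relative entropy of a bit with parameter $q'_u$ from a bit with parameter $q_u$. It is at most $\varepsilon^2$, because Stage 1 has ended. Relative entropy is at least the squared Hellinger distance $\eta_u^2$, so Lemma~\ref{lem:perturb} applies. Since $\varphi\rho=2$,
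\[
\E[\Delta\mid\tau]=O\Bigl(\sum_{j=0}^{h-1}2^{h-j}\varphi^j\varepsilon\rho^j\Bigr)=O(\varepsilon nh).
\]
Averaging over $\tau$ and $\theta$, we have $\E\,r(\nu)=r$. By the concavity in Theorem~\ref{thm:sn}, $\E\,c_h(r(\nu))\le c_h(r)$. Hence, by \eqref{eq:compare}, the total cost is at most
\[
\varepsilon^{-2}\ln K+c_h(r)+O(\varepsilon nh).
\]
The choice $\varepsilon=(\ln K/(nh))^{1/3}$ gives the upper bound.

Finally, $c_h$ is concave and nonnegative, and it takes the value $\varphi^h=n^\gamma$ at the IID with parameter $\xi$. Thus $c_h(r)\ge\min(r,1-r)\,n^\gamma$, which gives the last assertion.
\end{proof}

\section{Comparison of the Two Constraints}\label{sec:compare}

Proposition~\ref{prop:upper} sharpens the separation between independent and correlated distributions in two ways.

\begin{corollary}
Fix $b\ge2$, and consider a uniform $b$-ary tree with $n$ leaves.

$(1)$ If every algorithm costs at least $\delta n^\beta$ against $d$, where $\delta>0$, then $1+\tc(d)=\Omega(\delta^{1/(\beta-\gamma)}n)$.

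$(2)$ If $d$ is an ID conditioned on an arbitrary event of probability at least $e^{-m}$, then $\min_AC(A,d)=O((1+m)^{\beta-\gamma}n^\gamma)$.
\end{corollary}

\begin{proof}
Part (1) is a rearrangement of Proposition~\ref{prop:upper}. In (2), the relative entropy of $d$ from the ID is at most $m$, so $\tc(d)\le m$ by (E3).
\end{proof}

By (1), a distribution that attains a constant fraction of the bound of Saks and Wigderson must have total correlation linear in $n$.

Neither of our two constraints implies the other. The even mixture of the all-0 and all-1 assignments has two components, but its total correlation is $(n-1)\ln2$. Conversely, let $b=2$ and $r=1/2$, and let $m$ be a sufficiently large constant. Theorem~\ref{thm:main} gives a distribution with $\tc(d)\le m$ against which every algorithm costs at least $2M_0n^\gamma\ge2c_h(1/2)$. By Theorem~\ref{thm:mix}, for large $n$ it is not a mixture of $\exp(n^{0.08})$ or fewer IDs.

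\section{Concluding Remarks}\label{sec:remarks}

Theorem~\ref{thm:main} is tight up to constant factors throughout its range. We make no such claim for the range of $K$ in Theorem~\ref{thm:mix}. Some bound on $K$ is necessary, because every distribution is a mixture of $2^n$ IDs. We do not know the exponent of $\ln K$ at which the equilibrium leaves $c_h(r)$, and we have proved that theorem only for binary trees.

Our algorithms may depend on the distribution, and only their probes are counted. They also sample leaves in several sub-trees before committing to one. We do not know whether depth-first algorithms can achieve the same bounds.

\end{document}
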